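# Hierarchical Feature Purification: How Adversarial Training Makes Deep Networks Optimally Robust

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that, on sparse coding data, clean training leaves a small *dense mixture* in the features of a two-layer ReLU network, and that adversarial training repairs the resulting vulnerability. They observed the same effect in deep layers and left its theory open.

We give such a theory for a sparse coding model with $L$ levels and a convolutional ReLU network with $L$ nonlinear layers. The depth can be as large as $\Theta(\log d/\log\log d)$ in input dimension $d$. After a layerwise initialization from random weights, all layers are trained together by stochastic gradient descent.

(1) Clean training learns the features of every level, each with a dense mixture of relative norm $o(1)$. The effects of these mixtures multiply across layers. We determine the robust radius up to a factor $1+o(1)$, and it falls short of the optimum by a factor exponential in the depth. (2) Adversarial training with the one-step fast gradient method, applied only to the input, purifies every layer in polynomial time. The network then resists all $\ell_2$ perturbations up to $1-\varepsilon$ times the information-theoretically optimal radius. (3) On some instances, no two-layer network of polynomial norm has nontrivial adversarial loss, even at a polynomially smaller radius.

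# 1 Introduction

Networks trained on clean data are vulnerable to small input perturbations [23], and adversarial training [11, 16] is the standard remedy. Allen-Zhu and Li [1] explained both facts through *feature purification*. Clean training finds almost the right features, but adds to each a little of all the others. This mixture hardly matters on natural inputs and is easy to exploit. Adversarial training counteracts it.

Their theorems concern one hidden layer. Their experiments show purification throughout a ResNet, and their conclusion asks for a theory of hierarchical purification in multi-layer networks. Depth raises issues that one layer cannot show. The attacker touches only the input, the loss sees only the output, and the input of each upper layer changes while the layers below it train.

> **Questions**
>
> *How do impurities in different layers combine? Can attacks on the input purify all layers at once, and how robust does the network become?*

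**Our results.** We study data in which every coordinate of one level is encoded by a sparse patch at the level below. Each of the $L$ levels has its own unknown dictionary. The learner sees only the bottom level and a binary label. Let $r_*$ be the best robust radius that any classifier can have. We prove the following.

1. *Clean training is accurate, and exponentially fragile in the depth.* Every learned feature has cosine $1-o(1)$ with a true feature. The robust radius is nevertheless $(1+o(1))r_*\kappa^{-L}$ for an explicit $\kappa\gg1$. The exponent in $\kappa^L=d^{\Omega(1)}$ can be arbitrarily close to $1/4$. One fixed direction attacks all independently trained networks (Theorem 5.1).

2. *Gradient descent causes the damage, and later layers cannot undo it.* Clean training destroys robustness even when started from perfect features. If $\ell$ clean-trained bottom layers are kept, any classifier built on them loses a factor $\kappa^\ell$ (Theorem 5.2).

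3. *End-to-end adversarial training is optimal.* Training against the fast gradient method (FGM), with a gradually increasing radius, shrinks the mixture in every neuron of every layer. It gives worst-case robustness at radius $(1-\varepsilon)r_*$ (Theorem 5.3).

4. *Two layers are not enough.* On an explicit instance, every two-layer network of polynomial norm fails at radius $r_*d^{-\Omega(1)}$, however it is trained (Theorem 5.4).

> **Hierarchical feature purification**
>
> Each layer divides the robust radius by a factor determined by its own dense mixture. The logarithm of the total loss in radius is therefore a sum over layers, and the gradient of the adversarial loss acts on every term.

To our knowledge, this is the first proof that adversarial training reaches worst-case robustness in a network of unbounded depth whose features are learned in every layer.

**Scope.** The data model is stylized. Its dictionaries are orthogonal and its codes are exchangeable and balanced, so it is an analogue of the model of [1] and does not contain it. Features are first found one layer at a time, using large gradient steps and removal of duplicate neurons. The clean and adversarial training that follow are plain end-to-end SGD. We treat $\ell_2$ perturbations and polynomial training times, and do not optimize the polynomials.

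## 1.1 Related Works

**Adversarial training.** The closest work is [1]. From it we take the symmetric ReLU, the use of rare large coefficients to select lucky neurons, and the mechanism by which co-occurring features create dense mixtures. Its robust radius is optimal up to a small polynomial factor. Li and Li [13] analyze feature learning under adversarial training for another two-layer model. The convergence results of [10, 25] hold in the kernel regime. Lyu and Zhu [15] describe limit points for deep homogeneous networks, assuming that training has already separated the adversarial examples. Increasing the radius so that it stays below the margin is advocated in [6].

**Non-robustness of clean training.** Implicit bias causes non-robustness in two-layer networks [9, 14, 24]. Deep networks are vulnerable at random initialization [3]. They remain so when the data lie in a subspace and part of the first layer stays random [19]. The vulnerability that we find is learned, and arises in every layer.

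**Hierarchical learning and depth.** Learning guarantees for deep hierarchical models include [2, 5, 17, 20]. The last three train layer by layer, and none concerns adversarial examples. Romano et al. [21] bound the stability of multi-layer sparse models with given dictionaries. Lower bounds on network size appear in [8] for approximation and in [12] for robust classification.

**Techniques.** We use large feature-learning steps as in [4], the view of a ReLU network as a gated linear network [22], the balance of layer norms [7], and symmetrization of polynomials [18].

# 2 Preliminaries

Fix constants $\gamma\in(1/3,1/2)$, $\varepsilon\in(0,1/2]$ and $K\ge4$. Asymptotic notation refers to the patch size $s\to\infty$ and may depend on these constants. The sparsity $k$ is a multiple of $4$ in $[s^\gamma,2s^\gamma]$. The depth and dimension satisfy

$$1\le L\le s^{\min\{1-2\gamma,\,3\gamma-1\}/20},\qquad d=s^L,\qquad \Lambda:=\log d .$$

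Norms are Euclidean or Frobenius unless marked. We write $\mathbf 1_S$ for the indicator vector of $S$, and set

$$\lambda=\frac{k-1}{\sqrt{s-1}},\quad \mu^2=\frac{k(s-k)}{s-1},\quad \rho_*=\frac{\lambda}{1+\lambda^2},\quad \kappa=\sqrt{1+\mu^2\rho_*^2},$$

$$r_*=k^{-L/2},\qquad r_{\mathsf c}=r_*\kappa^{-L},\qquad R=200\sqrt k .$$

Then $\kappa=(1+o(1))\lambda\sqrt k$ and $\kappa^L=d^{(3\gamma-1)/2+o(1)}$. We often use

$$L\le\Lambda,\qquad \lambda\Lambda^5=o(1),\qquad \Lambda^5=o(\kappa).\tag{2.1}$$

**Assumption 2.1** (codes). A code is a random vector $\zeta\in\mathbb R^s$, with support $S$, such that:

- (a) its law is invariant under permutations of the coordinates;
- (b) $k/2$ entries are at least $1$, another $k/2$ are at most $-1$, the rest vanish, and $\sum_j\zeta_j=0$;
- (c) $\|\zeta-\zeta^\circ\|\le2\sqrt k$, where $\zeta^\circ$ is either zero or has a single nonzero entry, equal to $\pm R$. The second case has probability at least $d^{-2}$, and we then call that coordinate the *leader*.

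The law is otherwise arbitrary. It is unknown and may differ between levels.

**Hierarchical sparse coding model.** Let $M_1,\dots,M_L$ be unknown orthogonal $s\times s$ matrices. Their columns $M_{\ell,j}$ are the *atoms*. Draw a uniform label $y\in\{\pm1\}$ and set $x^L=y$. For $\ell=L,\dots,1$, form $x^{\ell-1}$ by replacing each coordinate $x^\ell_v$ with the patch

$$x^{\ell-1}[v]=M_\ell z_v,\qquad z_v=\zeta_v+\frac{x^\ell_v}{k}\mathbf 1_{S_v},$$

using independent codes $\zeta_v$. Each patch is $k$-sparse in its dictionary, and its coefficients sum to the coordinate above it. The input is

$$x=x^0+\sigma\xi\in\mathbb R^d,\qquad \xi\sim\mathcal N(0,I),\qquad 0\le\sigma\le\lambda^2r_{\mathsf c}.$$

For $L=1$ this allows $\sigma=\Theta(d^{-1/2})$, the Gaussian noise scale of [1].

**Robust error.** Let $\mathcal E_\tau(f)$ be the probability that $yf(x+\delta)\le0$ for some $\|\delta\|\le\tau$.

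**Fact 2.2.**

- (a) $\mathbb E[z_v\mid x^\ell]=x^\ell_v\mathbf 1/s$, and $|x_v^\ell|\le2R$.
- (b) $x^0=u_\ell+V_\ell x^\ell$, where $u_\ell$ and $V_\ell$ depend only on the codes of levels at most $\ell$. The columns of $V_\ell$ have disjoint supports and norm $k^{-\ell/2}$.
- (c) Every classifier has $\mathcal E_{r_*}\ge1/2$.

*Proof.* An exchangeable vector with sum zero has mean zero, which gives the first claim. If $|x_v^\ell|\le2R$, then $\|z_v\|\le1.01R+400\le2R$, so the bound propagates downward. Part (b) follows by induction from $\|M_\ell\mathbf 1_S/k\|=k^{-1/2}$. For (c), the perturbation $-yV_L$ has norm $r_*$ and makes the input independent of $y$. ∎

# 3 Warmup Intuitions

**A mixture changes sensitivity without changing accuracy.** Let

$$\psi_b(t)=\mathsf{ReLU}(t-b)-\mathsf{ReLU}(-t-b).$$

Consider a layer that maps a patch $p=Mz$ to $\sum_j\psi_b(\langle w_j,p\rangle)$, with one neuron per atom:

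$$w_j=\alpha M_j+\beta D_j,\qquad D_j=\frac1{\sqrt{s-1}}\sum_{j'\ne j}M_{j'} .$$

The unit vector $D_j$ is the dense mixture. Suppose that exactly the neurons in $S$ fire, with the signs of $\zeta$. The biases then cancel, and the output is $\langle G(S),p\rangle$, where $G(S)=\sum_{j\in S}w_j$.

In the basis $M$, the vector $G(S)$ has coordinates $a:=\alpha+\lambda\beta$ on $S$ and $k\beta/\sqrt{s-1}$ elsewhere. With $a>0$ and $\rho:=\beta/a$, this gives

$$\langle G(S),Mz\rangle=a\sum_jz_j,\qquad \|G(S)\|=a\sqrt k\sqrt{1+\mu^2\rho^2}.\tag{3.1}$$

The layer decodes the coordinate above it for any mixture. Only its sensitivity depends on $\rho$.

**Sensitivities multiply.** For $L$ such layers, the output divided by the norm of the input gradient is

$$r_*\prod_{\ell=1}^L(1+\mu^2\rho_\ell^2)^{-1/2}.\tag{3.2}$$

We will show that this is the robust radius. Pure features give $r_*$. Clean training tries to increase $a$, and the steepest way to do so moves $(\alpha,\beta)$ along $(1,\lambda)$. That direction has $\rho=\rho_*$, which gives radius $r_{\mathsf c}$.

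# 4 Learner Network and Adversarial Training

The learner is the convolutional ReLU network

$$h^0=x,\qquad h^\ell_v=\sum_i\psi_{b_\ell}\big(\langle w_{\ell,i},h^{\ell-1}[v]\rangle\big),\qquad f(x)=h^L .$$

Every gradient step uses a fresh minibatch of $N$ pairs $(x,y)$. There are no intermediate labels or auxiliary heads.

## 4.1 Layerwise Initialization

**Algorithm 1.** Give each layer $m$ independent neurons drawn from $\mathcal N(0,I/m)$, and set all biases to zero. Since $\psi_0(t)=t$, all layers start out linear. For $\ell=1,\dots,L$:

1. Repeat $1+\lceil\log(md)\rceil$ times: replace each $w_{\ell,i}$ by the minibatch gradient of $yf(x)$ with respect to it, normalized to unit length unless it is zero. Use $b_\ell=20R\sqrt{\Lambda/m}$ in the first step, and a fresh uniform $b_\ell\in[0.8R,0.9R]$ in each later step.
2. Delete zero neurons, and neurons whose inner product with an earlier neuron exceeds $1/2$. Fix $b_\ell=1/10$.

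## 4.2 Clean and Adversarial Training

**Algorithm 2.** For $n=0,\dots,T-1$, perturb each example by FGM,

$$\delta=-\tau_n\,y\,\nabla_xf(x)/\|\nabla_xf(x)\|,$$

with $\delta=0$ if the gradient vanishes. Holding $\delta$ fixed, take an SGD step of size $\eta$ on the weights of all layers. The loss is $\mathcal L(yf(x+\delta))$, where $\mathcal L(t)=\log(1+e^{-t})$.

For $n\le T_{\mathsf c}$ we set $\tau_n=0$, which is *clean training*. The radius then rises linearly to $(1-\varepsilon)r_*$ over $T_{\mathsf a}=\lceil d^3/\eta\rceil$ steps and stays there, which is *adversarial training*. Any $T_{\mathsf c}\le T\le d^K/\eta$ is allowed.

# 5 Statements and Explanations of Our Main Results

We take $m$, $1/\eta$ and $N$ to be suitable powers of $d$. Their exponents depend only on $\gamma,\varepsilon,K$, and in particular not on $L$. Theorems 5.1–5.3 hold with probability $1-o(1)$ over the training. Weights are described up to reordering neurons and changing the signs of an even number of layers, which does not change $f$.

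## 5.1 Clean Training

**Theorem 5.1** (clean training). *For every $n\le T_{\mathsf c}$:*

*(a) Each layer has $s$ neurons. Up to an error of norm $d^{-10}$, they satisfy*

$$w_{\ell,j}=\alpha_\ell M_{\ell,j}+\beta_\ell D_{\ell,j},\qquad \alpha_\ell\ge\tfrac12,\tag{5.1}$$

*and $\beta_\ell/\alpha_\ell=(1+o(1))\lambda$.*

*(b) $\mathcal E_{(1-\varepsilon)r_{\mathsf c}}(f)\le d^{-\omega(1)}$. In particular, the clean error is $d^{-\omega(1)}$.*

*(c) Let $\hat\delta=\bigotimes_\ell(M_\ell\mathbf 1/\sqrt s)$, a unit vector independent of the network and the example. The perturbation $-(1+\varepsilon)r_{\mathsf c}\,y\hat\delta$ causes a wrong prediction with probability $1-d^{-\omega(1)}$.*

The mixtures are not an artifact of Algorithm 1, and they must be removed in the layers where they occur.

**Theorem 5.2** (origin and cost of the mixtures).

*(a) Start Algorithm 2 from the pure network $w_{\ell,j}=M_{\ell,j}$, $b_\ell=1/10$. After $O(s/\eta)$ steps, and for the rest of clean training, the robust error at radius $r_*\kappa^{-L/2}$ is $1-o(1)$.*

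*(b) Let $h^\ell$ be layer $\ell$ of a network from Theorem 5.1. Every classifier that depends on $x$ only through $h^\ell(x)$ has robust error at least $1/2-o(1)$ at radius $(1+\varepsilon)r_*\kappa^{-\ell}$.*

## 5.2 Adversarial Training

**Theorem 5.3** (hierarchical purification). *For every $n\in[T_{\mathsf c}+T_{\mathsf a},T]$:*

*(a) With probability $1-d^{-\omega(1)}$ over $(x,y)$,*

$$yf(x+\delta)\ge\tfrac12\quad\text{for all }\|\delta\|\le(1-\varepsilon)r_* .$$

*(b) The form (5.1) still holds, with each neuron attached to the same atom as before, and now*

$$\sum_{\ell=1}^L(\beta_\ell/\alpha_\ell)^2\le7\varepsilon/k .$$

By Fact 2.2(c), the radius in (a) is optimal up to the factor $1-\varepsilon$. By (b), the relative mixture of every neuron shrinks by a factor $\Omega(\kappa)$, although no neuron turns by more than an angle $O(\lambda)=o(1)$.

## 5.3 Lower Bound for Two-Layer Networks

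**Theorem 5.4** (lower bound). *Let $s$ be a power of two and $L\ge5/(1-2\gamma)$. There is an instance of the model with the following property. Let*

$$f(x)=\sum_ic_i\,g_i(\langle w_i,x\rangle),\qquad \|w_i\|=1,\qquad \sum_i|c_i|\le d^K,$$

*with any width and any $1$-Lipschitz functions $g_i$. Then, at radius $\tau=r_*d^{-(1-2\gamma)/40}$,*

$$\mathbb E\max_{\|\delta\|\le\tau}\mathcal L(yf(x+\delta))\ge\log2-o(1).$$

The zero function has loss $\log2$. In contrast, the network of Theorem 5.3, multiplied by $d$, has adversarial loss $o(1)$ at the much larger radius $(1-\varepsilon)r_*$. This follows from part (a), because the network is $d^{O(1)}$-Lipschitz and vanishes at zero.

# 6 Overview of the Training Process

**Finding the features (Appendix B).** While layer $\ell$ is initialized, the layers above it are linear and the layers below it already decode their levels. A neuron that fires exactly when $j$ is the leader has expected gradient parallel to $M_{\ell,j}+\lambda D_{\ell,j}$. Small errors in lower layers change the length of this vector but not its direction, so they do not compound. Random thresholds eliminate borderline neurons.

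**Stability of joint training (Appendix C).** SGD does not preserve the form (5.1) exactly, and a generic estimate would let deviations grow exponentially with time. We show that the Hessian is positive semidefinite on all directions orthogonal to that form. The objective is convex in each layer separately, and symmetry removes the interactions between layers in these directions.

**Purification (Appendix D).** It remains to study $2L$ numbers. The slowly increasing radius keeps the robust margin positive, which keeps the activation pattern fixed on the attack ball. FGM is therefore a worst-case attack at every step. The main danger is that the network maintains its margin by growing until inactive neurons fire. A potential that combines scale and impurity rules this out.

# 7 Conclusion

In hierarchical sparse coding, feature purification holds at every layer. Mixtures of relative norm $o(1)$ multiply into a polynomial loss of robustness, and one-step attacks on the input remove enough of them to reach the optimal radius. Two extensions remain open: replacing the layerwise initialization by joint training from random weights, and allowing overcomplete dictionaries or atoms of unequal frequency.

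# Appendix: Complete Proofs

Appendix A computes the network near symmetric weights. Appendix B analyzes Algorithm 1. Appendices C and D analyze Algorithm 2 and prove Theorems 5.1–5.3. Appendix E proves Theorem 5.4.

## A Notations and Warmups

We choose $m$ first, then $\eta$, then $N$. We write $\mathsf{poly}$ for $d^{O(1)}$ with exponent independent of $\eta$ and $N$. A quantity is *negligible* if it is at most $\mathsf{poly}\cdot\eta$. We take $\eta$ so small that all negligible quantities below are less than $d^{-10}$. An event is *overwhelming* if it fails with probability $d^{-\omega(1)}$. A union bound extends such an event to all examples used in training.

Suppose each layer has $s$ neurons, indexed by atoms. Given the supports of an example, define the *linearized network*

$$\tilde h^0=x,\qquad \tilde h^\ell_v=\langle G_\ell(S_v),\tilde h^{\ell-1}[v]\rangle=:\langle\Phi_v,x\rangle,\qquad G_\ell(S)=\sum_{j\in S}w_{\ell,j}.$$

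Write $\Phi$ for the vector at the root. It is linear in the weights $W_\ell$ of each layer.

Weights are *symmetric* if $w_{\ell,j}=\alpha_\ell M_{\ell,j}+\beta_\ell D_{\ell,j}$ for all $\ell,j$. For such weights let $a_\ell=\alpha_\ell+\lambda\beta_\ell$ and $\rho_\ell=\beta_\ell/a_\ell$, and define

$$A_\ell=\prod_{i\le\ell}a_i,\qquad \Gamma_\ell=A_\ell\,k^{\ell/2}\prod_{i\le\ell}\sqrt{1+\mu^2\rho_i^2},\qquad A=A_L,\quad\Gamma=\Gamma_L .$$

Symmetric weights are *regular* if $|\rho_\ell|\le(1+1/L)\rho_*$ and $1/3\le A_\ell\le2\Lambda^2$ for all $\ell$. The same definitions apply to an initial segment of layers.

At regular weights, (3.1) and induction give $\tilde h^\ell(x^0)=A_\ell x^\ell$ and $\|\Phi_v\|=\Gamma_\ell$ at level $\ell$. The vectors $\Phi_v$ of one level have disjoint supports. Hence

$$\tilde h^\ell(x)=A_\ell x^\ell+\sigma\Gamma_\ell\,\xi^\ell,\tag{A.1}$$

where $\xi^\ell$ is standard Gaussian and independent of $y$ and all codes. Also $\Gamma_\ell\le eA_\ell(\sqrt k\kappa)^\ell$, so

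$$\sigma\Gamma\le e\lambda^2A,\qquad \sigma\Gamma_\ell=O(A_\ell/\sqrt s)\quad\text{for }\ell<L.\tag{A.2}$$

Within distance $d^{-3}$ of regular weights, each $\|G_\ell(S)\|$ changes by a factor at most $1\pm1/d$. Thus $\|\Phi\|\ge1$ there, and each $\Phi_v$ and its first three derivatives in the weights are bounded by $\mathsf{poly}$.

**Lemma A.1** (activation pattern). *Fix weights whose first $\ell$ layers are negligibly close to regular weights and have bias $1/10$. With overwhelming probability over the example, the following holds for all $\|\delta\|\le2A_\ell/\Gamma_\ell$. We have $h^\ell=\tilde h^\ell$ on a neighborhood of these weights and the input $x+\delta$.*

*Proof.* We use induction on the layer $i\le\ell$. Up to a negligible error, its input patch at $v$ is

$$A_{i-1}M_iz_v+\sigma\Gamma_{i-1}\xi^{i-1}[v]+\Delta,\qquad \|\Delta\|\le\Gamma_{i-1}\|\delta\|\le2A_{i-1}/\sqrt k .$$

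The last inequality holds because each layer multiplies $\Gamma_i/A_i$ by at least $\sqrt k$. For the symmetric weights, $\|w_{i,j}\|=O(a_i)$ and

$$\langle w_{i,j},M_iz_v\rangle=\Big(\alpha_i-\frac{\beta_i}{\sqrt{s-1}}\Big)z_{v,j}+\frac{\beta_ix^i_v}{\sqrt{s-1}}.$$

Overwhelmingly, $|\langle w_{i,j},\xi^{i-1}[v]\rangle|\le\Lambda\|w_{i,j}\|$ for all $i,j,v$. By Fact 2.2(a) and (A.2), the pre-activation is therefore

$$A_i\big((1+O(\lambda^2))\zeta_{v,j}+O(k^{-1/2})\big).$$

This is $o(1)$ for $j\notin S_v$. For $j\in S_v$ it has the sign of $\zeta_{v,j}$ and magnitude above $1/4$. So exactly the neurons in $S_v$ fire, and the inequalities are strict. Half have each sign, so the biases cancel. ∎

Since $\sigma\Gamma\Lambda=o(1)$, the case $\ell=L$ shows that overwhelmingly

$$yf(x+\delta)=A+y\langle\Phi,\delta\rangle+o(1)\qquad\text{for all }\|\delta\|\le2A/\Gamma.\tag{A.3}$$

Here $\Phi$ may be evaluated at the nearby symmetric weights, where $\|\Phi\|=\Gamma$.

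## B Learning the Features of Every Level

Let $W^*$ be the regular weights $w^*_{\ell,j}=(M_{\ell,j}+\lambda D_{\ell,j})/\sqrt{1+\lambda^2}$. They have $\rho_\ell=\rho_*$ and $1\le A_\ell\le1+o(1)$.

**Lemma B.1.** *With probability $1-o(1)$, Algorithm 1 returns $s$ neurons per layer. After reordering, $\|W_\ell-\chi_\ell W^*_\ell\|\le\eta$ for signs $\chi_\ell$ whose product is $1$.*

*Proof.* **The upper layers.** Let $o_i\sim\mathcal N(0,I)$ be the sum of the initial neurons of layer $i$. While layer $\ell$ is trained, $f=\sum_vc_vh^\ell_v$ with $c=\bigotimes_{i>\ell}o_i$. By Fact 2.2(a),

$$\Theta:=\sum_vc_v\,\mathbb E[yx^\ell_v]=\prod_{i>\ell}\frac{\langle o_i,M_i\mathbf 1\rangle}{s}.$$

The factors are independent $\mathcal N(0,1/s)$ variables. A standard Gaussian $Z$ has $\mathbb E|Z|^{-1/2}\le2$, so Markov's inequality gives $\Pr[|\Theta|<d^{-5}]\le2^Ld^{-2}$. Overwhelmingly $\|o_i\|\le2\sqrt s$ for all $i$. We may thus assume, for all $\ell$, that

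$$|\Theta|\ge d^{-5},\qquad\|c\|_1\le d^2 .$$

**The lower layers.** Suppose the layers below $\ell$ satisfy the claimed bound, and let $\chi$ be the product of their signs. We drop the index $\ell$ from $M$ and $D$. Let $p_v$ be the input patch of layer $\ell$ and $\tilde p_v$ its linearized version. Let $p_v^*$ be the linearized patch under $W^*$.

By Lemma A.1, (A.1), (A.2) and oddness of the layers, an example overwhelmingly satisfies, for all $v$,

$$p_v=\tilde p_v=\chi p_v^*+\text{negligible},\qquad\|\chi p_v-M\zeta_v^\circ\|\le0.011R.\tag{B.1}$$

We assume this for all examples drawn. The gradient for a neuron $w$ on one example is

$$y\sum_vc_v\,\mathbb 1\{|\langle w,p_v\rangle|>b_\ell\}\,p_v.$$

Let $E_{v,j}$ be the event that $j$ is the leader at $v$. If the neuron fires exactly on these events, its gradient is

$$Y_j=y\sum_vc_v\mathbb 1_{E_{v,j}}\tilde p_v .$$

Condition on $y$ and the codes of levels at least $\ell$. The codes in the lower subtrees are independent copies of one another, so $\tilde p_v$ has conditional mean $\bar aMz_v+\bar a'\mathbf 1$. The scalars $\bar a,\bar a'$ depend only on the lower weights and the data law, and $\bar a=\chi+o(1)$.

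The code at $v$ is independent of $(y,x_v^\ell)$, and $\mathbb Ey=0$. Hence only the term $x_v^\ell\mathbf 1_{S_v}/k$ of $z_v$ contributes to $\mathbb EY_j$. Given $E_{v,j}$, each other atom lies in $S_v$ with probability $(k-1)/(s-1)$. Therefore

$$\mathbb EY_j=\frac{\bar a\,\Theta\Pr[E_{v,j}]}{k}\,(M_j+\lambda D_j),\qquad\|\mathbb EY_j\|\ge d^{-9}.\tag{B.2}$$

The second moment of $Y_j$ is $\mathsf{poly}$. For large $N$, Chebyshev's inequality puts all minibatch means of all $Y_j$ within $\eta d^{-11}$ of their expectations, with probability $1-o(1)$. A neuron that fires exactly on the events $E_{v,j}$ thus moves to within $\eta/\sqrt s$ of $\chi_\ell w^*_{\ell,j}$, where $\chi_\ell=\chi\operatorname{sign}\Theta$.

**The first step.** Let $B=20\sqrt\Lambda$. Write an initial neuron as $\sqrt m\,w=\omega M_j+\omega'$ with $\omega'\perp M_j$. Call it *lucky for $j$* if $\omega\in[2B,3B]$, $\|\omega'\|\le d$, and for every $v$,

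$$\Pr_{\text{example}}\big[|\langle\omega',p_v^*\rangle|>BR/2,\ \|p_v^*\|\le1.1R\big]\le d^{-38}.\tag{B.3}$$

The law of $p_v^*$ does not depend on the initialization. Averaged over $\omega'$, the probability in (B.3) is at most $2e^{-B^2/9.68}\le d^{-40}$. By Markov's inequality and a union bound over $v$, a neuron is lucky for $j$ with probability $d^{-O(1)}$. If $m$ is a large absolute power of $d$, then overwhelmingly every atom has a lucky neuron. Choose one for each atom.

By (B.1), outside the event in (B.3) this neuron fires at $v$ exactly on $E_{v,j}$. Its gradient differs from $Y_j$ by a vector whose norm is bounded by a variable of mean at most $1.1Rd^{-36}$. Except with probability $d^{-14}$, the minibatch difference is at most $d^{-20}$. By (B.2), the neuron then satisfies $|\langle w,M_j\rangle|\ge0.99$ after the first step.

**The later steps.** Now every neuron has $\|w\|\le1$. Let $\nu=\max_j|\langle w,M_j\rangle|$, attained at $j$. By (B.1) there are three cases.

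- If $\nu R<b_\ell-0.011R$, the neuron never fires. It becomes zero and stays zero.
- If $\nu R>b_\ell+0.011R$, then $\nu>0.8$ and its other atom coordinates are below $0.6$ in magnitude. It fires exactly on the events $E_{v,j}$, so it moves to within $\eta/\sqrt s$ of $\chi_\ell w^*_{\ell,j}$. It is then in this case at all later steps.
- The remaining case has probability at most $0.22$ over $b_\ell$, whatever the past.

After $\lceil\log(md)\rceil$ steps, all neurons have entered one of the first two cases, except with probability $1/d$. The chosen lucky neurons are in the second case. Distinct vectors $w^*_{\ell,j}$ have inner product $o(1)$, so the deletion step leaves exactly one neuron per atom.

This completes the induction, and the failure probabilities sum to $o(1)$. For $\ell=L$ we have $\Theta=1$, so $\chi_L=\chi$ and the product of all signs is $1$. ∎

Changing the signs of two layers leaves $f$ unchanged and commutes with Algorithm 2. We therefore take all $\chi_\ell=1$.

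## C Stability of End-to-End Training

Let $\mathcal S=\bigoplus_\ell\mathcal S_\ell$ be the subspace of symmetric weights, and define

$$F_\tau(W)=\mathbb E\,\mathcal L\big(y\langle\Phi,x\rangle-\tau\|\Phi\|\big).$$

Near regular weights, its first three derivatives are bounded by $\mathsf{poly}$. So is the second moment of the gradient of the integrand.

**Lemma C.1** (transverse convexity). *At regular weights, $\nabla F_\tau\in\mathcal S$. The Hessian $\nabla^2F_\tau$ maps $\mathcal S^\perp$ to itself and is positive semidefinite on it.*

*Proof.* Suppose the layers below $\ell$ are symmetric and the others are arbitrary. By (A.1), the integrand depends on $W_\ell$ and the codes of level $\ell$ only through the pairs

$$\big\langle G_\ell(S_v),\,A_{\ell-1}M_\ell z_v+\sigma\Gamma_{\ell-1}\xi^{\ell-1}[v]\big\rangle,\qquad\|G_\ell(S_v)\| .$$

Represent $W_\ell$ by the matrix $U_{jj'}=\langle w_{\ell,j},M_{\ell,j'}\rangle$. Replacing $U$ by $\Pi U\Pi^\top$, for a permutation matrix $\Pi$, has the same effect as permuting the coordinates of every $\zeta_v$ and $M_\ell^\top\xi^{\ell-1}[v]$. This preserves their joint law.

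So $F_\tau$ is invariant under this orthogonal action, whose fixed space is $\mathcal S_\ell$. At a fixed point the gradient is fixed as well. That is,

$$\nabla_{W_\ell}F_\tau\in\mathcal S_\ell\quad\text{whenever layers }1,\dots,\ell\text{ are symmetric}.\tag{C.1}$$

This proves the first claim. Differentiating (C.1) along $\mathcal S$ shows that the Hessian preserves $\mathcal S$. It is a symmetric operator, so it also preserves $\mathcal S^\perp$.

Differentiating (C.1) in any direction of a higher layer shows that, for $E\in\mathcal S^\perp$, all cross terms between layers vanish:

$$\langle E,\nabla^2F_\tau E\rangle=\sum_\ell\langle E_\ell,\nabla^2_{W_\ell W_\ell}F_\tau\,E_\ell\rangle .$$

Since $\Phi$ is linear in $W_\ell$, the margin $y\langle\Phi,x\rangle-\tau\|\Phi\|$ is concave in $W_\ell$. The loss is convex and decreasing, so every term is nonnegative. ∎

Write the $n$-th iterate of Algorithm 2 as $\bar W_n+E_n$, with $\bar W_n\in\mathcal S$ and $E_n\perp\mathcal S$. Give $\bar W_n$ the coordinates $\theta_\ell=(\alpha_\ell,\beta_\ell)$. Call step $n$ *good* if $\bar W_n$ is regular and $\tau_n\Gamma\le A$.

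**Lemma C.2.** *Suppose $\|E_0\|\le\sqrt L\eta$. With probability $1-o(1)$, whenever steps $0,\dots,n$ are good, $\|E_{n+1}\|\le2\sqrt L\eta$ and*

$$\theta^{(n+1)}=\theta^{(n)}-\frac\eta s\big(\nabla_\theta F_{\tau_n}+\text{negligible}\big).\tag{C.2}$$

*Proof.* We use induction on $n$. By Lemma A.1, on every example FGM returns $-\tau_ny\Phi/\|\Phi\|$, and the network equals its linearization near the perturbed input. The gradient used by Algorithm 2 is therefore the gradient of the integrand of $F_{\tau_n}$.

For large $N$, Chebyshev's inequality makes every minibatch error at most $\eta^2$. Expanding the gradient at $\bar W_n$ and using Lemma C.1 gives

$$E_{n+1}=(I-\eta\nabla^2F_{\tau_n}(\bar W_n))E_n+O\big(\eta\cdot\mathsf{poly}\cdot(\|E_n\|^2+\eta^2)\big).$$

The linear map has norm at most $1$ on $\mathcal S^\perp$. Summing over at most $d^K/\eta$ steps yields

$$\|E_{n+1}\|\le\sqrt L\eta+d^K\mathsf{poly}\cdot\eta^2\le2\sqrt L\eta.$$

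Projecting the update onto $\mathcal S$ gives (C.2), since a symmetric layer has squared norm $s\|\theta_\ell\|^2$. ∎

## D Clean Training and Purification

### D.1 The Reduced Dynamics

Define the robust margin and the impurity by

$$H=A-\tau\Gamma,\qquad I=\tfrac12\sum_\ell\log(1+\mu^2\rho_\ell^2).$$

Then $A/\Gamma=r_*e^{-I}$. By (A.1), on $\mathcal S$ we have $F_\tau=\mathbb E\mathcal L(H+\sigma\Gamma Z)$ with $Z$ standard Gaussian.

Let $\pi=\mathbb E|\mathcal L'(H+\sigma\Gamma Z)|$. Gaussian integration by parts and $0\le\mathcal L''\le|\mathcal L'|$ give some $\vartheta\in[0,1]$ with

$$-\nabla_\theta F_\tau=\pi(\nabla H-\vartheta\sigma^2\Gamma\nabla\Gamma)=\pi A\big((1-q)\nabla\log A-q\nabla I\big),\tag{D.1}$$

where $q=(\tau\Gamma+\vartheta\sigma^2\Gamma^2)/A$.

Use time $t=\eta n/s\le d^K$. A dot denotes the derivative along the vector field (D.1), including any dependence on $\tau(t)$. Within one layer, $\nabla a=(1,\lambda)$ and $\nabla\rho=(-\rho,1-\lambda\rho)/a$. Put

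$$c_\ell=\frac{\pi A}{a_\ell^2},\quad\varphi_\ell=\frac{\mu^2\rho_\ell}{1+\mu^2\rho_\ell^2},\quad\Delta_\ell=(1+\lambda^2)(\rho_*-\rho_\ell),\quad\nu_\ell=\rho_\ell^2+(1-\lambda\rho_\ell)^2 .$$

Taking inner products with (D.1), we obtain

$$\dot\rho_\ell=c_\ell\big[(1-q)\Delta_\ell-q\nu_\ell\varphi_\ell\big],\tag{D.2}$$

$$\dot a_\ell/a_\ell=c_\ell\big[(1-q)(1+\lambda^2)-q\varphi_\ell\Delta_\ell\big],\tag{D.3}$$

$$\tfrac{d}{dt}\|\theta_\ell\|^2=2\pi A(1-q).\tag{D.4}$$

Let $\mathcal R$ be the region where, for all $\ell$,

$$a_\ell>0,\quad\big|\|\theta_\ell\|^2-\|\theta_1\|^2\big|\le\lambda^2,\quad|\rho_\ell|\le(1+1/L)\rho_*,\quad H\ge\tfrac12,\quad A\le\Lambda^2 .$$

In $\mathcal R$ we have $\|\theta_\ell\|^2=a_\ell^2\nu_\ell$, $\nu_\ell=1+O(\lambda^2)$ and $\max_\ell a_\ell\ge1/2$. It follows that $a_\ell=(1+O(\lambda^2))A^{1/L}$. So the weights are regular and the step is good.

By (A.2), $\sigma^2\Gamma^2\le H$, and hence $q\in[0,1]$. Keeping the factor of layer $\ell$ in that estimate gives $\sigma\Gamma\le e\lambda^2A\sqrt{1+\mu^2\rho_\ell^2}/\kappa$. Consequently

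$$\sigma^2\Gamma^2(1+|\varphi_\ell|)=O(\lambda^3\Lambda^4).\tag{D.5}$$

**Barrier principle.** Each function $P(\theta,t)$ used below has first and second derivatives bounded by $\mathsf{poly}$ near $\mathcal R$, between consecutive steps. By (C.2), one step changes $P$ by $(\eta/s)(\dot P+\text{negligible})$. A single step is negligible, and so is the sum of all the errors. Thus, if $\dot P\le0$ whenever $P\ge P_0$, the iterates satisfy

$$P\le\max\{P(0),P_0\}+\text{negligible}$$

up to and including the first exit from $\mathcal R$.

**Lemma D.1.** *Start from the output of Algorithm 1 or from the pure network. With probability $1-o(1)$, the iterates never leave $\mathcal R$, and $H\ge1-o(1)$ throughout.*

*Proof.* Up to negligible errors, both starts have $\|\theta_\ell\|=1$, $\rho_\ell\in[0,\rho_*]$ and $H=A\in[1,2]$. We bound each quantity up to and including a first exit.

*Balance and mixtures.* By (D.4), the differences $\|\theta_\ell\|^2-\|\theta_1\|^2$ stay negligible. By (D.2), $\dot\rho_\ell\le0$ when $\rho_\ell\ge\rho_*$, and $\dot\rho_\ell\ge0$ when $\rho_\ell\le0$. So $\rho_\ell$ stays negligibly close to $[0,\rho_*]$.

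*The margin stays positive.* By (D.1),

$$\dot H=\pi\langle\nabla H,\nabla H-\vartheta\sigma^2\Gamma\nabla\Gamma\rangle-\dot\tau\,\Gamma .$$

The function $H$ is homogeneous of degree one in $\theta_\ell$, so $\|\nabla_\ell H\|\ge H/\|\theta_\ell\|=\Omega(\Lambda^{-2})$. By (D.5) and (2.1), $\|\sigma^2\Gamma\nabla_\ell\Gamma\|=o(\Lambda^{-2})$. Also $\dot\tau\le d^{-2}$ and $\Gamma\le d$. Hence

$$\tfrac12\pi\|\nabla H\|^2-1/d\ \le\ \dot H\ \le\ 2\pi\|\nabla H\|^2 .$$

When $H\le1$ we have $\pi\ge1/(2+2e)$, so $\dot H>0$. The barrier principle gives $H\ge1-\text{negligible}$.

*The margin stays small.* We have $\pi\le\mathbb Ee^{-H-\sigma\Gamma Z}\le2e^{-H}$ and $\|\nabla_\ell H\|=O(\Lambda^2\sqrt k)$. So $\dot H\le d^2e^{-H}$. Applying the barrier principle to $H-td^{-K}$ at the level $(K+2)\Lambda$ gives $H\le(K+3)\Lambda$.

*The scale stays small.* Let $\bar A=2(K+3)\Lambda/\varepsilon$ and

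$$P=\log A+I/\Lambda .$$

Suppose $P\ge\log\bar A+1$. Since $0\le I\le\Lambda$, we have $A\ge\bar A$, and therefore

$$1-\frac\varepsilon2\le1-\frac HA=\frac{\tau\Gamma}A\le(1-\varepsilon)e^I .$$

This gives $q\ge3/4$ and $I\ge\varepsilon/2$. Some layer then has $\mu^2\rho_\ell^2\ge\varepsilon/L$. As $|\rho_\ell|\le2\lambda$, that layer has $|\varphi_\ell|\ge\varepsilon/(4L\lambda)$.

Using (D.2), (D.3) and $\dot I=\sum_\ell\varphi_\ell\dot\rho_\ell$,

$$\dot P\le\sum_\ell c_\ell\Big[2+O(\lambda)|\varphi_\ell|-\frac{\varphi_\ell^2}{2\Lambda}\Big]\le\sum_\ell c_\ell\Big[3-\frac{\varphi_\ell^2}{4\Lambda}\Big]<0 .$$

The last step holds because the $c_\ell$ agree up to a factor $1+o(1)$ and $L^3\lambda^2\Lambda=o(1)$. The barrier principle gives $A\le3\bar A=o(\Lambda^2)$.

One step cannot change the sign of $a_\ell\ge1/3$. All conditions defining $\mathcal R$ would thus hold at the first exit, so there is no exit. ∎

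### D.2 Proof of Theorem 5.3

At the stated times $\tau=(1-\varepsilon)r_*$, and Lemma D.1 gives $A-\tau\Gamma\ge1-o(1)$. In particular $\tau<A/\Gamma$. Part (a) follows from (A.3).

Lemmas C.2 and D.1 give (5.1) at all times, with $\alpha_\ell\ge1-o(1)$. The inequality $\tau<r_*e^{-I}$ implies

$$\sum_\ell\mu^2\rho_\ell^2\le e^{2I}-1\le(1-\varepsilon)^{-2}-1\le6\varepsilon .$$

Since $\beta_\ell/\alpha_\ell=\rho_\ell/(1-\lambda\rho_\ell)$ and $\mu^2=(1-o(1))k$, part (b) follows. ∎

### D.3 Proof of Theorem 5.1

When $\tau=0$, (D.5) gives $q(1+|\varphi_\ell|)=o(\lambda^2)$. Equations (D.2) and (D.3) become

$$\dot\rho_\ell=c_\ell\big[(1+o(1))(\rho_*-\rho_\ell)+o(\lambda^2)\big],\qquad\dot a_\ell/a_\ell=(1+o(1))c_\ell.\tag{D.6}$$

Thus $\dot\rho_\ell\ge0$ whenever $\rho_\ell\le(1-\lambda)\rho_*$. The barrier principle keeps $\rho_\ell=(1+O(\lambda))\rho_*$, which proves (a). It also gives

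$$A_\ell/\Gamma_\ell=(1+o(1))(\sqrt k\kappa)^{-\ell}\quad\text{for all }\ell.\tag{D.7}$$

Together with (A.3), this proves (b).

For (c), induction on the level shows that, at the symmetric weights,

$$\langle\Phi,\hat\delta\rangle=\prod_\ell\frac{\langle G_\ell(S),M_\ell\mathbf 1\rangle}{\sqrt s}\ge\prod_\ell a_\ell\sqrt k\,\mu\rho_\ell\sqrt{1-k/s}.$$

The right side is $(1-O(L/\kappa^2+Lk/s))\Gamma=(1-o(1))\Gamma$. By (A.3) and (D.7), the stated perturbation gives $yf=-(\varepsilon-o(1))A<0$. ∎

### D.4 Proof of Theorem 5.2

(a) The pure network has $A=1$ and $\rho_\ell=0$. While $A\le2$ we have $c_\ell=\Omega(1)$, so by (D.6) $A$ reaches $2$ in time $O(1)$. At that time $\log a_\ell\ge0.6/L$.

Until then, consider $P=\frac\lambda4\log a_\ell-\rho_\ell$. If $P\ge0$ then $\rho_\ell\le\lambda/4$, and (D.6) gives $\dot P<0$. Hence $\rho_\ell\ge\lambda/(7L)$ when $A$ reaches $2$. Another use of (D.6) and the barrier principle keeps $\rho_\ell\ge\lambda/(8L)$ afterward. By (2.1),

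$$2A/\Gamma\le2r_*(9L/\kappa)^L\le r_*\kappa^{-L/2}.$$

By (A.3), a perturbation of norm $2A/\Gamma$ along $-y\Phi$ causes a wrong prediction.

(b) Use the actual weights, and sum over the positions $v$ of level $\ell$ to define

$$\delta=-y\sum_v\frac{\langle\Phi_v,V_L\rangle}{\|\Phi_v\|^2}\,\Phi_v .$$

The coefficient of $y$ in $x^\ell$ has norm $k^{-(L-\ell)/2}$. By (A.1) and (D.7), up to a negligible error,

$$\|\delta\|=k^{-(L-\ell)/2}A_\ell/\Gamma_\ell=(1+o(1))r_*\kappa^{-\ell}.$$

Lemma A.1 applies, so overwhelmingly $h_v^\ell(x+\delta)=\langle\Phi_v,u_L+\sigma\xi\rangle$ for all $v$. These values are jointly independent of $y$. Any classifier using only them errs with probability at least $1/2$. ∎

## E Lower Bound for Two-Layer Networks

**The instance.** Let every $M_\ell$ be a Hadamard matrix with entries $\pm s^{-1/2}$, and let $\sigma=\lambda^2r_{\mathsf c}$. Codes are uniformly random arrangements of the following entries, padded with zeros.

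- With probability $1-d^{-2}$, take $k/4$ independent quadruples $(\frac32+U,\frac32-U,-\frac32+U',-\frac32-U')$. Here $U,U'$ are independent and uniform on $[-\frac12,\frac12]$.
- Otherwise take one entry $R$, then $k/2-1$ ones, and $k/2$ equal negative entries that make the sum zero.

Assumption 2.1 holds. With probability at least $1-1/d$, an example has no leader anywhere. The loss is nonnegative, so we may condition on this event. The codes remain independent and exchangeable. Below the root, induction gives $|x_v^\ell|\le(2k+1)/\sqrt s\le1$.

**The attack.** Define

$$e^\ell=-y\bigotimes_{i>\ell}(M_i\mathbf 1/s),\qquad X^\ell=x^\ell+e^\ell .$$

Then $X^L=0$, $\|e^\ell\|=s^{-(L-\ell)/2}$ and $\|e^\ell\|_1\le1$.

Let $J=\lfloor(1-2\gamma)L/5\rfloor\ge1$ and $\delta=V_{L-J}e^{L-J}$. By Fact 2.2(b),

$$x+\delta=u_{L-J}+V_{L-J}X^{L-J}+\sigma\xi,\qquad\|\delta\|=r_*(k/s)^{J/2}\le r_*d^{-(1-2\gamma)/40}.$$

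Fix an integer $p>3(K+1)/(1-2\gamma)$. Constants $C$ below depend only on $p$. We first show that a two-layer network acts on $X^{L-J}$ as a polynomial of degree at most $p$. We then show that such polynomials cannot predict $y$.

**Lemma E.1.** *For $f$ as in Theorem 5.4, there is a polynomial $P$ of degree at most $p$ such that, uniformly,*

$$\big|\mathbb E[f(x+\delta)\mid y,X^{L-J}]-P(X^{L-J})\big|=o(1).$$

*Proof.* Let $\mathbf v^\ell\in\mathbb R^{s^\ell}$ be the block of a column of $V_\ell$ that lies below its position. Let $N_\ell$ be the supremum of $\|\langle w,\mathbf v^\ell\rangle\|_{L^p}$ over unit vectors $w$.

We have $\mathbf v^\ell=(t_a\mathbf v_a^{\ell-1})_{a\le s}$, where $t=M_\ell\mathbf 1_S/k$ and the copies $\mathbf v_a^{\ell-1}$ are all independent. Here $\|t\|\le1$, $|t_a|\le s^{-1/2}$ and $\|\mathbb E\mathbf v^{\ell-1}\|=s^{-(\ell-1)/2}$.

Split each $\langle w_a,\mathbf v_a^{\ell-1}\rangle$ into its mean and a centered part. Bound the means by Cauchy–Schwarz. For the centered parts, condition on $t$ and use the Marcinkiewicz–Zygmund inequality, in the form $\|\sum Y_a\|_{L^p}\le C(\sum\|Y_a\|_{L^p}^2)^{1/2}$ for independent centered $Y_a$. This gives

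$$N_\ell\le s^{-(\ell-1)/2}+Cs^{-1/2}N_{\ell-1}.$$

Since $N_0=1$, we get $N_\ell\le(C+1)^\ell s^{(1-\ell)/2}$.

Fix $X=X^{L-J}$, which has norm at most $2s^{J/2}$. Since $\sigma\ge s^{-1}8^{-L}d^{1/2-2\gamma}$, every unit vector $w$ satisfies

$$\frac{\|\langle w,V_{L-J}X\rangle\|_{L^p}}{\sigma}\le\frac{\|X\|N_{L-J}}\sigma\le C^Ls^{J+3/2}d^{2\gamma-1}\le d^{-(1-2\gamma)/3}.$$

Averaging over $\xi$ replaces $g_i$ by its convolution with $\mathcal N(0,\sigma^2)$. The $p$-th derivative of this convolution is at most $C\sigma^{1-p}$. Expand it to degree $p-1$ at $\langle w_i,u_{L-J}\rangle$, and average over the lower codes. The result is a polynomial in $X$. Summed over all neurons, the remainder is at most $Cd^K\sigma d^{-p(1-2\gamma)/3}=o(1)$. ∎

**Lemma E.2** (one patch). *Let $P$ be a symmetric polynomial on $\mathbb R^s$ of degree at most $p$, and let $|t|,|e|\le1$. Put*

$$z=\zeta+\frac tk\mathbf 1_S+\frac es\mathbf 1,\qquad z'=\zeta+\frac{t+e}k\mathbf 1_S.$$

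*Then $\mathbb E|P(z)-P(z')|\le C|e|k^{-1/2}\,\mathbb E|P(z)|$.*

*Proof.* Define the normalized power sums

$$Z(z)=k^{-1/2}\Big(\sum_jz_j^r-\mathbb E\sum_j\zeta_j^r\Big)_{r=2}^p .$$

Both $z$ and $z'$ have coordinate sum $t+e$. A symmetric polynomial is a polynomial in the power sums. So there is one polynomial $Q$, of degree at most $p$ in $p-1$ variables, with $P(z)=Q(Z(z))$ and $P(z')=Q(Z(z'))$. Let $|Q|$ be the norm of its coefficient vector. The mean value theorem gives

$$\|Z(z)-Z(\zeta)\|\le Ck^{-1/2},\qquad\|Z(z)-Z(z')\|\le C|e|k^{-1/2}.\tag{E.1}$$

The vector $Z(\zeta)$ is a normalized sum of $k/4$ bounded i.i.d. centered vectors. It has bounded moments of each order and converges in law to a Gaussian vector.

This Gaussian is nondegenerate. Otherwise some nonzero polynomial $g(a)=\sum_{r=2}^pg_ra^r$ would make both $g(a)+g(3-a)$ and $g(a)+g(-3-a)$ constant. Then $g(a+6)-g(a)$ would be constant, so $g$ would be affine, a contradiction.

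It follows that $\mathbb E|Q(Z(\zeta))|\ge|Q|/C$ for all $Q$ and all large $k$. Indeed, if this failed along a sequence with $|Q|=1$, a subsequential limit would be a nonzero polynomial. By Fatou's lemma it would vanish almost surely at a nondegenerate Gaussian vector, which is impossible.

By (E.1) and the moment bounds, $\mathbb E|P(z)|\ge|Q|/(2C)$ and $\mathbb E|P(z)-P(z')|\le C|e|k^{-1/2}|Q|$. ∎

**Lemma E.3.** *For every $\ell$ and every polynomial $P$ of degree at most $p$,*

$$|\mathbb E\,yP(X^\ell)|\le\epsilon_\ell\,\mathbb E|P(X^\ell)|,\qquad\epsilon_\ell=\exp\big(C(L-\ell)/\sqrt k\big)-1=o(1).$$

*Proof.* The case $\ell=L$ holds because $X^L=0$. Assume the claim for $\ell$, and let $P$ be a polynomial in $X^{\ell-1}$.

Average $P$ over permutations of the atoms in each patch separately. The law of $(y,X^{\ell-1})$ is invariant under these permutations. So this preserves $\mathbb E\,yP$ and does not increase $\mathbb E|P|$, and we may assume $P$ is symmetric in each patch.

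The patch at $v$ is $M_\ell z$, with $z$ as in Lemma E.2 for $t=x_v^\ell$ and $e=e_v^\ell$. Replace it by $M_\ell z'$, one patch at a time. Apply Lemma E.2 conditionally on $y$ and all other codes. Each replacement changes the random variable by at most $C|e_v^\ell|/\sqrt k$ times its current $L^1$ norm.

The numbers $|e_v^\ell|$ are deterministic and sum to at most $1$. The final variable $P'$ therefore satisfies

$$\mathbb E|P'-P|\le\big(\exp(C/\sqrt k)-1\big)\mathbb E|P| .$$

Now $P'$ depends on the upper levels only through $X^\ell$. Its average over the codes of level $\ell$ is a polynomial of degree at most $p$ in $X^\ell$. The induction hypothesis and Jensen's inequality give $|\mathbb E\,yP'|\le\epsilon_\ell\mathbb E|P'|$. Combining the two bounds proves the claim for $\ell-1$. ∎

**Proof of Theorem 5.4.** Take $P=P(X^{L-J})$ from Lemma E.1. The loss is convex and $1$-Lipschitz, so

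$$\mathbb E\mathcal L(yf(x+\delta))\ge\mathbb E\mathcal L(yP)-o(1).$$

We have $\mathcal L(yP)=\log(2\cosh(P/2))-yP/2$, and the first term is at least $\max\{\log2,|P|/2\}$. By Lemma E.3,

$$\mathbb E\mathcal L(yP)\ge(1-\epsilon_{L-J})\,\mathbb E\log(2\cosh(P/2))\ge\log2-o(1).\qquad∎$$
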